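# On recovery of infinite sets of missing values for signals with single point spectrum degeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear recovery of square-summable discrete time signals whose Z-transform vanishes at one point of the unit circle. Dokuchaev proved recoverability of finitely many missing values under an implicit condition on the rate of vanishing. We obtain an explicit condition, explicit kernels and an error bound for arbitrary missing sets of density zero. The condition is expressed through an entire function vanishing on the missing set. For finite sets, and for sets with regular power-law counting functions that are not too asymmetric, we obtain conditions in which "$o$" cannot be replaced by "$O$". For all sets with regular power-law counting functions, we find the critical constant $c$ for degeneracy of the form $\exp(-c|\omega-\pi|^{-q})$. When $q>1$ and the set is sufficiently asymmetric, this constant depends only on its sparser side.

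**Key words:** data recovery, spectrum degeneracy, Z-transform, lacunary series, entire functions.

## I. Introduction

Dokuchaev [1, Theorem 1] showed that the values of a signal on a finite set $\mathcal T$ can be recovered by convolution if its Z-transform vanishes fast enough at $z=-1$. The required rate is defined there through an orthogonalisation procedure. Related results cover consecutive missing values [2], [3] and prediction [4]. Very general observation sets are allowed in [5], where the degeneracy is imposed on a re-indexed subsequence. Finding nearly necessary conditions of recoverability is posed as an open problem in [3]. For stationary random sequences, the link between finite missing sets and the orders of spectral zeros goes back to Kolmogorov [6]; see [7] for recent results.

The present paper improves the theorem of [1] as follows.

1. The missing set can be infinite, and the condition, the kernels and the error bound are explicit (Theorem 1).
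2. For a finite set, the class of [1] is identified: it corresponds to vanishing of order higher than $|\mathcal T-\mathcal T|-1$. With one kernel for each missing time, the order drops to $|\mathcal T|-1$. Both orders are optimal (Theorem 2).
3. For infinite regular sets that are not too asymmetric, the required degeneracy is found up to a bounded factor (Theorem 3). For finite sets and for symmetric regular sets, the optimal asymptotic error is found exactly (Corollary 1).
4. For all regular sets, the critical constant of exponential degeneracy is found in closed form (Theorem 4).

For infinite sets, the closest earlier results are uniqueness theorems for lacunary series, due to Mandelbrojt [8], Levin and Livšic (see [9, Appendix II]), and Hirschman and Jenkins [10]. They show that a series whose frequencies have convergence exponent $\rho<1$ cannot have a zero of exponential order greater than $\rho/(1-\rho)$. This exponent and the comparison of a Laplace transform with a canonical product come from that theory, and the uniqueness implied by Theorem 1 is classical in substance. Constructing dual kernels as a canonical product times a multiplier is also a standard device [11]. The related question of exactness of weighted exponential systems with removed frequencies is studied in [12]. To our knowledge, the error bounds below, the threshold of Theorem 3, and the dependence of the critical constant on the two sides of the set are new.

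We do not claim optimality of Theorem 1 for irregular infinite sets. Theorem 4 does not treat the critical value itself.

## II. Definitions and background

For $x\in\ell_2=\ell_2(\mathbb Z)$, let $X(z)=\sum_t x(t)z^{-t}$. We move the point of degeneracy to the origin and set
$$
f_x(\omega)=X(-e^{i\omega}),\qquad I_x(\delta)=\int_{-\delta}^{\delta}|f_x|\,d\omega,\qquad W_x(y)=\frac12\int_{\mathbb R}|f_x(\omega)|e^{-y|\omega|}d\omega,\quad y>0 .
$$
Convolution is denoted by $\circ$, and $\widehat k(\omega)=\int_{\mathbb R}k(u)e^{-i\omega u}du$. The letters $C$ and $\gamma$ denote positive constants that may change from line to line.

### The setting for the recovery problem

For $S\subset\mathbb Z$ with $0\in S$, let $\mathcal H_S=\{h\in\ell_2:\ h|_S=0\}$.

**Definition 1.** A class $\mathcal Y\subset\ell_2$ is *$S$-recoverable* if there are $h_n\in\mathcal H_S$ such that $\|x-h_n\circ x\|_{\ell_\infty}\to0$ for all $x\in\mathcal Y$. It is *uniformly $S$-recoverable* if the convergence can be made uniform on $\mathcal Y$.

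Let $\mathcal T$ be the set of missing times. Two choices of $S$ are relevant.

- If $S=\mathcal T-\mathcal T$, one kernel estimates all the values on $\mathcal T$ from the observations outside $\mathcal T$. This is the setting of [1].
- If $S=t-\mathcal T$ with $t\in\mathcal T$, the kernel estimates $x(t)$ from these observations.

Call $x$ *invisible* if $x(0)=1$ and $x$ vanishes outside $-S$. In this case $(h\circ x)(0)=0$ for all $h\in\mathcal H_S$, so a class containing $x$ is not $S$-recoverable. For $S=t-\mathcal T$, the signal $x(\cdot-t)$ gives the same observations as the zero signal, so nonlinear methods fail as well.

**Definition 2.** A nonempty set $S\subset\mathbb Z$ is *thin* if it is the zero set of an entire function $P$ that is real on $\mathbb R$, has only simple zeros, and satisfies $\log|P(z)|\le o(|z|)$. If $0\in S$, we normalise $P'(0)=1$.

If $0\in S$ and $\sum_{s\in S\setminus\{0\}}|s|^{-1}<\infty$, we take $P(z)=z\prod_{s\in S\setminus\{0\}}(1-z/s)$. If $0\in S=-S$ and $S$ has density zero, we take $P(z)=z\prod_{s\in S,\,s>0}(1-z^2/s^2)$. Thus every set of density zero is contained in a thin set. For thin $S\ni0$, Hadamard's factorisation gives
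$$
|P(iy)|=y\prod_{s\in S\setminus\{0\}}(1+y^2/s^2)^{1/2}. \tag{1}
$$
We define the sequence $x_S$ by $x_S(-s)=(-1)^s/P'(s)$ for $s\in S$, and $x_S=0$ elsewhere. It is invisible whenever it belongs to $\ell_2$.

**Definition 3.** Let $N_\pm(r)=|\{s\in S:\ 0<\pm s\le r\}|$. A set $S\ni0$ is *regular* if, for some $\rho\in(0,1)$ and $D_\pm\ge0$ with $D_++D_->0$,
$$
N_\pm(r)=D_\pm r^\rho+o(r^\rho/\log r). \tag{2}
$$

Regular sets are thin. For such sets, put
$$
q=\frac{\rho}{1-\rho},\qquad \Lambda=\frac{\pi}{\sin\pi\rho}\left(D_+e^{-i\pi\rho/2}+D_-e^{i\pi\rho/2}\right),\qquad \psi=\frac{\arg\Lambda}{1-\rho}.
$$
We have $|\psi|\le\pi q/2$. We call $S$ *balanced* if $q|\psi|<\pi/2$; this implies $|\psi|<\pi/2$. A regular set is balanced whenever $\rho<1/2$ or $D_+=D_-$.

## III. The main results

### A. Recoverability for some classes of processes

For a thin set $S\ni 0$, let
$$
d_S(x)=\limsup_{y\to\infty}|P(iy)|W_x(y),\qquad \mathcal X_S=\{x\in\ell_2:\ d_S(x)=0\}.
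$$

**Theorem 1.** *Let $S\ni0$ be thin. There are explicit kernels $h_n\in\mathcal H_S\cap\ell_1$ such that*
$$
\|x-h_n\circ x\|_{\ell_\infty}\le e^{1/n}\sup_{y\ge n}|P(iy)|W_x(y)\qquad\forall x\in\ell_2,\ n\ge1. \tag{3}
$$
*Hence $\mathcal X_S$ is $S$-recoverable, uniformly on every subclass on which $|P(iy)|W_x(y)\to0$ uniformly. If $\mathcal T$ is thin, then the class $\mathcal X_{t-\mathcal T}$ is the same for all $t\in\mathcal T$.*

Density zero cannot be replaced by small density. For $S=j\mathbb Z$, take $X(z)=Y(z^j)$, where $Y$ has mean one and vanishes near $(-1)^j$. This signal is invisible, and $f_x=0$ near the origin.

**Theorem 2.** *Let $0\in S$ and $|S|=m+1<\infty$.*

(i) *We have $\mathcal X_S=\{x\in\ell_2:\ I_x(\delta)=o(\delta^{m+1})\text{ as }\delta\to0\}$. Every class on which this relation holds uniformly is uniformly $S$-recoverable.*

(ii) *The invisible signal $x_S$ satisfies $f_{x_S}(\omega)=O(|\omega|^m)$ and $d_S(x_S)=1$.*

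(iii) *For $S=\mathcal T-\mathcal T$, the class of [1, Theorem 1] is $\mathcal X_S$. The uniformly degenerate classes of [1] are the uniform classes in* (i).

Thus Theorems 1 and 2 contain the theorem of [1]. For asymmetric infinite sets, $|P(iy)|$ can be replaced by the smaller quantity
$$
\mu(y)=\min_{u\in\mathbb R}|P(u+iy)|.
$$

**Theorem 3.** *Let $S$ be regular and balanced.*

(i) *There are $C>0$ and explicit kernels $h_n\in\mathcal H_S\cap\ell_1$ such that, for all large $n$,*
$$
\|x-h_n\circ x\|_{\ell_\infty}\le C\sup_{y\ge n}\mu(y)W_x(y)\qquad\forall x\in\ell_2 .
$$

(ii) *We have $x_S\in\ell_1$ and $\mu(y)W_{x_S}(y)\to(\cos\psi)^{-1/2}$ as $y\to\infty$.*

*Hence the class $\{W_x=o(1/\mu)\}$ is $S$-recoverable, and the class $\{W_x=O(1/\mu)\}$ is not.*

**Corollary 1.** *Let $S\ni0$ be finite, or regular with $S=-S$. Then, for every $a>0$,*
$$
\inf_{\{h_n\}\subset\mathcal H_S}\ \sup_{x:\ d_S(x)\le a}\ \limsup_{n\to\infty}\|x-h_n\circ x\|_{\ell_\infty}=a,
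$$
*and the kernels of Theorem 1 attain the infimum.*

Next, consider the classes
$$
\mathcal V_{q,c}=\Big\{x\in\ell_2:\ \|x\|_{q,c}=\int_{-\pi}^{\pi}|f_x(\omega)|\,e^{c|\omega|^{-q}}d\omega<\infty\Big\}.
$$
For a regular set, let $\kappa=(1-\rho)\rho^q$, $D=\min(D_+,D_-)$, and
$$
c_*=\begin{cases}\kappa\,|\Lambda|^{q+1}\cos\psi, & q|\psi|\le\pi/2,\\[1mm] \kappa\,(\pi D)^{q+1}\big(\cos\frac{\pi}{2q}\big)^{-q}, & q|\psi|>\pi/2.\end{cases} \tag{4}
$$
The second case occurs only for $q>1$.

**Theorem 4.** *Let $S$ be regular.*

(i) *If $c>c_*$, then $\mathcal V_{q,c}$ is $S$-recoverable, uniformly on $\{\|x\|_{q,c}\le1\}$.*

(ii) *If $0<c<c_*$, then $\mathcal V_{q,c}$ contains an invisible signal.*

*Both statements also hold if $S$ contains all integers $s\le0$ and $N_+$ satisfies (2) with $\rho\in(1/2,1)$. In that case $c_*$ is given by the second line of (4), with $D=D_+$.*

The last statement concerns prediction from a past with infinitely many gaps.

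**Remark 1.** If $\mathcal T\ni0$ is regular, then so is $t-\mathcal T$ for each $t\in\mathcal T$, with $D_+$ and $D_-$ interchanged. This does not change $c_*$, and it changes $\mu$ only by a constant factor. Therefore the thresholds in Theorems 3 and 4 are the same for all missing times.

### B. The recovering kernels

All our kernels have the form
$$
h(t)=\mathbb I_{\{t=0\}}-(-1)^tk(t), \tag{5}
$$
where $k$ is a real function on $\mathbb R$.

**Lemma 1.** *Let $k$ be absolutely continuous, with $k,k'\in L_1\cap L_2$, $k(0)=1$, and $k=0$ on $S\setminus\{0\}$. Then $h\in\mathcal H_S\cap\ell_1$, and*
$$
\|x-h\circ x\|_{\ell_\infty}\le\frac1{2\pi}\int_{\mathbb R}|\widehat k f_x|\,d\omega .
$$
*In particular, if $|\widehat k(\omega)|\le\int e^{-y|\omega|}d\nu(y)$ for $\omega\neq0$, where $\nu$ is a positive measure on $(0,\infty)$, then the error is at most $\pi^{-1}\int W_x\,d\nu$.*

For Theorem 1, we use
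$$
k_n(u)=\frac{P(u)}{u}\,\frac{e^{(1-R(u))/n}}{R(u)},\qquad R(u)=\sqrt{1+u^2/n^2}. \tag{6}
$$

For the uniform statement in Theorem 2, fix a real Schwartz function $\chi$ with $\chi(0)=1$ and $\operatorname{supp}\widehat\chi\subset[-1,1]$. We use
$$
k_\delta(u)=\frac{P(u)}{u}\,\chi(\delta u),\qquad 0<\delta\le1 . \tag{7}
$$

For Theorem 3, let $z(y)$ be the point of the line $\operatorname{Im}z=y$ where $|P|$ is minimal. It is unique for large $y$ by Lemma 3 below. Since $S$ is balanced, we can fix $\beta\in(\rho,1)$ with $\beta(\pi/2+|\psi|)<\pi/2$. We use
$$
k_n(u)=\frac{P(u)}{u}\exp\left(1-|1-u/z(n)|^\beta\right). \tag{8}
$$

For unbalanced sets with $q>1$ and $D_+\le D_-$, and for prediction, let $\Pi(z)=\prod_{s\in S,\,s>0}(1-z/s)$. Fix $B>B_0$, where $|\Pi(z)|\le Ce^{B_0|z|^\rho}$. With $w=u+1$ and $\rho_n=\rho(1-n^{-2})$, $n\ge2$, we use
$$
k_n(u)=w\,\Pi(u)\exp\big(n(w^{\rho_n}-1)-B(w^\rho-1)\big)\quad(u>-1),\qquad k_n(u)=0\quad(u\le-1). \tag{9}
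$$

## IV. Proofs

Since $k$ is real, $|\widehat k|$ is even. It therefore suffices to estimate $\int k(u)e^{i\omega u}du$ for $\omega>0$.

*Proof of Lemma 1.* The assumptions give $\sum_t|k(t)|<\infty$ and $\widehat k\in L_1$. Let $K(\omega)=\sum_tk(t)e^{-i\omega t}$. Comparing Fourier coefficients gives $K(\omega)=\sum_j\widehat k(\omega+2\pi j)$ a.e. Since $f_{x-h\circ x}=Kf_x$ and $f_x$ is periodic,
$$
\|x-h\circ x\|_{\ell_\infty}\le\frac1{2\pi}\int_{-\pi}^\pi|Kf_x|\,d\omega\le\frac1{2\pi}\int_{\mathbb R}|\widehat kf_x|\,d\omega .
$$
The last assertion follows from Fubini's theorem. $\square$

*Proof of Theorem 1.* The function $R$ in (6) extends analytically to $\mathbb C\setminus\{iy:|y|\ge n\}$. There
$$
2(\operatorname{Re}R)^2=|1+z^2/n^2|+1+\operatorname{Re}z^2/n^2\ge 2(\operatorname{Re}z)^2/n^2,
$$
so $\operatorname{Re}R\ge|\operatorname{Re}z|/n$. Hence $k_n$ is analytic and decays exponentially in a strip around $\mathbb R$, and Lemma 1 applies.

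For $\omega>0$ and large $z$ in the slit upper half-plane,
$$
|k_n(z)e^{i\omega z}|\le\exp\big(o(|z|)-|\operatorname{Re}z|/n^2-\omega\operatorname{Im}z\big).
$$
We can therefore move the contour from $\mathbb R$ to the two banks of the slit $[in,i\infty)$. The singularity at $in$ is integrable. On the banks, $R=\pm i\sqrt{y^2/n^2-1}$, so
$$
|\widehat k_n(\omega)|\le2e^{1/n}\int_n^\infty|P(iy)|\,e^{-y|\omega|}\frac{n\,dy}{y\sqrt{y^2-n^2}} .
$$
The measure $n\,dy/(y\sqrt{y^2-n^2})$ has mass $\pi/2$. Lemma 1 now gives (3).

For the last assertion, let $Q$ be the function of Definition 2 for $\mathcal T$. The function for $t-\mathcal T$ is $-Q(t-z)/Q'(t)$, and (1) gives $|Q(t+iy)|\ge|Q'(t)|y$. In the disc $|z-t-iy|<y$, the analytic function $\log Q(z)-\log Q(t+iy)$ thus has real part at most $o(y)$. The Borel–Carathéodory inequality gives $|Q(t'+iy)|/|Q(t+iy)|\to1$ for every fixed $t'$. So the classes coincide. $\square$

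*Proof of Theorem 2.* (i) Let $p$ be the leading coefficient of $P$, so that $|P(iy)|\sim|p|y^{m+1}$. We have
$$
I_x(\delta)\le2eW_x(1/\delta),\qquad 2W_x(y)=\int_0^\infty I_x(v/y)e^{-v}dv .
$$
Also $I_x(\delta)=O(\delta)$ for large $\delta$. By dominated convergence, $W_x(y)=o(y^{-m-1})$ is equivalent to $I_x(\delta)=o(\delta^{m+1})$.

For (7), the transform $\widehat k_\delta$ is supported in $[-\delta,\delta]$, and $|\widehat k_\delta|\le\|k_\delta\|_{L_1}\le C\delta^{-m-1}$. Lemma 1 gives
$$
\|x-h_\delta\circ x\|_{\ell_\infty}\le C\delta^{-m-1}I_x(\delta). \tag{10}
$$
This proves the uniform statement.

(ii) We have
$$
f_{x_S}(\omega)=\sum_{s\in S}\frac{e^{i\omega s}}{P'(s)},\qquad \frac1{P(z)}=\sum_{s\in S}\frac1{P'(s)(z-s)}. \tag{11}
$$
Expanding the second identity at infinity shows that $\sum_s s^j/P'(s)$ is zero for $j<m$ and equals $1/p$ for $j=m$. Hence $f_{x_S}(\omega)=(i\omega)^m/(p\,m!)+O(|\omega|^{m+1})$, and $W_{x_S}(y)\sim|p|^{-1}y^{-m-1}$.

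(iii) Here $m=2N$ is even. Let $V$ be the real span of $\{\cos s\omega:\ s\in S\}$, and let $\lambda(\varphi)$ be the mean of $\varphi\in V$ over a period. Put $\delta=\pi/n$. The weight $w_n$ of [1] is the element of $V$ satisfying
$$
\int_0^\delta w_n(\pi-\omega)\varphi(\omega)\,d\omega=(\pi-\delta)\lambda(\varphi)\qquad\forall\varphi\in V;
$$
see the proof of Lemma 1 there. The class of [1] is defined by
$$
\int_{-\delta}^{\delta}|w_n(\pi-|\omega|)f_x(\omega)|\,d\omega\to0\quad\text{as }n\to\infty. \tag{12}
$$

By the Vandermonde determinant, $V$ has a basis $\varphi_j(\omega)=\omega^{2j}+O(\omega^{2N+2})$, $0\le j\le N$. The function $\varphi_N$ is a nonzero multiple of $f_{x_S}$, so $\lambda(\varphi_N)\neq0$. The function $g_n(v)=\delta^{m+1}w_n(\pi-\delta v)$ lies in the span of the functions $\delta^{-2j}\varphi_j(\delta v)$, and
$$
\int_0^1g_n(v)\,\delta^{-2j}\varphi_j(\delta v)\,dv=(\pi-\delta)\delta^{2N-2j}\lambda(\varphi_j).
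$$
These functions converge uniformly to $v^{2j}$, whose Gram matrix on $[0,1]$ is invertible. The right-hand sides converge to a nonzero vector. Therefore $g_n$ converges uniformly on $[0,1]$ to a nonzero polynomial.

Since $g_n$ is bounded, the condition in (i) implies (12). Conversely, choose $[v_1,v_2]\subset(0,1)$, $v_1<v_2$, on which the limit polynomial has no zeros. Then (12) gives
$$
\int_{\pi v_1/n\le|\omega|\le\pi v_2/n}|f_x|\,d\omega=o(n^{-m-1}).
$$
Sum this over a sequence $n_j$ with $1+\gamma\le n_{j+1}/n_j\le v_2/v_1$. The corresponding sets cover a punctured neighbourhood of zero, and we obtain $I_x(\delta)=o(\delta^{m+1})$. Both implications preserve uniformity in $x$. $\square$

For regular sets we need two more lemmas. Let $\ell(z)=\log z+\sum_{s\in S\setminus\{0\}}\log(1-z/s)$ in the upper half-plane, and let $L(z)=\Lambda(-iz)^\rho$. The first estimate below is of a standard type; compare [9, Chapters I–II].

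**Lemma 2.** *Under (2), with $D_+=D_-=0$ also allowed,*
$$
\ell(z)=L(z)+o(|z|^\rho)\quad\text{as }|z|\to\infty,\ \operatorname{Im}z\ge1. \tag{13}
$$
*If $S$ is regular and balanced, then $x_S\in\ell_1$ and (11) holds.*

*Proof.* Integration by parts gives
$$
\sum_{s\in S,\,s>0}\log(1-z/s)=\int_0^\infty\frac{zN_+(r)}{r(z-r)}\,dr .
$$
The term $D_+r^\rho$ contributes $\pi D_+(-z)^\rho/\sin\pi\rho$. The remainder contributes $o(|z|^\rho)$ on the ranges $r<|z|/2$ and $r>2|z|$. On the middle range it contributes $o(|z|^\rho/\log|z|)\int dr/|z-r|$, which is also $o(|z|^\rho)$ because $\operatorname{Im}z\ge1$. The negative part of $S$ is treated in the same way. This proves (13).

If $S$ is balanced, then $|\arg L|\le(1-\rho)|\psi|+\pi\rho/2<\pi/2$, so
$$
\operatorname{Re}L(z)\ge\gamma|z|^\rho. \tag{14}
$$
For $|\operatorname{Im}z|\le1$ and $\operatorname{dist}(z,\mathbb Z)\ge1/2$, comparison of the factors gives
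$$
|P(\operatorname{Re}z+i)/P(z)|^2\le\prod_{j\in\mathbb Z}(1+|z-j|^{-2})\le C .
$$
Similarly, $|P(s+i)/P'(s)|\le C$ for $s\in S$. Thus $1/|P'(s)|\le Ce^{-\gamma|s|^\rho}$, and $1/|P(z)|\le Ce^{-\gamma|z|^\rho}$ on the circles $|z|=j+1/2$. The first bound gives $x_S\in\ell_1$. The second gives (11) by the residue theorem. $\square$

**Lemma 3.** *Let $S$ be regular and balanced. Put $\zeta=-\tan\psi+i$ and $b_*=|\Lambda|(\cos\psi)^{1-\rho}$. For large $y$, the minimiser $z(y)$ is unique and smooth, and*
$$
z(y)/y\to\zeta,\qquad z'(y)\to\zeta,\qquad y^{-\rho}\log\mu(y)\to b_* .
$$
*Moreover, there is $\eta>0$ such that, for large $y$ and real $u$,*
$$
\log\frac{|P(z(y)+u)|}{\mu(y)}\ge\begin{cases}\gamma y^{\rho-2}u^2,&|u|\le\eta y,\\ \gamma|u|^\rho,&|u|\ge\eta y.\end{cases} \tag{15}
$$

*Proof.* For real $v$,
$$
\frac{d}{dv}\operatorname{Re}L(v+i)=\rho|\Lambda||v+i|^{\rho-1}\sin\big((1-\rho)(\psi+\arctan v)\big).
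$$
Hence $\zeta$ is the unique minimiser of $\operatorname{Re}L$ on the line $\operatorname{Im}z=1$. Since $-i\zeta=e^{i\psi}/\cos\psi$, we have $\operatorname{Re}L(\zeta)=b_*$ and $\arg L''(\zeta)=-\psi$. In particular, $\operatorname{Re}L''(\zeta)>0$.

By (13), $y^{-\rho}\ell(yz)\to L(z)$ locally uniformly in the upper half-plane, together with all derivatives. On the whole line $\operatorname{Im}z=1$ the error is $o(1)|z|^\rho$, uniformly in $z$. By (14), all minimisers of $y^{-\rho}\operatorname{Re}\ell(yz)$ on this line tend to $\zeta$. Near $\zeta$, its second derivative along the line is bounded below by a positive constant. This gives uniqueness, the first and third limits, and the first line of (15). The second line follows from (14) and the strictness of the minimum at $\zeta$.

Finally, apply the implicit function theorem to $\operatorname{Re}\ell'(z(y))=0$. It gives smoothness and
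$$
\operatorname{Re}z'(y)=\frac{\operatorname{Im}\ell''(z(y))}{\operatorname{Re}\ell''(z(y))}\to-\tan\psi. \qquad\square
$$

*Proof of Theorem 3.* (i) Let $a=z(n)$, $\Gamma=\{z(y):y\ge n\}$, and $\Omega=\{\operatorname{Im}z>0\}\setminus\Gamma$. The function $|1-u/a|$ extends from $\mathbb R$ to the simply connected domain $\Omega$ as
$$
R(z)=\big((1-z/a)(1-z/\bar a)\big)^{1/2}.
$$
Fix $\varepsilon>0$ with $|\psi|+\varepsilon<\pi/2$ and $\beta(\pi/2+|\psi|+\varepsilon)<\pi/2$. By Lemma 3, for large $n$ the curve $\Gamma$ lies in the cone with vertex $a$, direction $\pi/2+\psi$ and half-angle $\varepsilon$.

The function $\arg R=\frac12(\arg(z-a)+\arg(z-\bar a))$ is bounded and harmonic in $\Omega$, and it vanishes on $\mathbb R$. On the two banks of $\Gamma$, the value of $\arg(z-a)$ is within $\varepsilon$ of $\pi/2+\psi$ and of $-3\pi/2+\psi$, respectively. On both banks, $\arg(z-\bar a)$ is within $|\psi|+\varepsilon$ of $\pi/2$. The maximum principle gives $|\arg R|\le\pi/2+|\psi|+\varepsilon$ in $\Omega$. Therefore
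$$
\operatorname{Re}R(z)^\beta\ge\gamma|R(z)|^\beta\ge\gamma(|z|/|a|-1)_+^\beta ,
$$
with $\gamma$ independent of $n$.

Since $\log|P(z)|\le O(|z|^\rho)$ and $\beta>\rho$, the function (8) decays faster than any power throughout $\Omega$. So Lemma 1 applies, and we can move the contour to the banks of $\Gamma$. Using $|P(z(y))|=\mu(y)$, $|z(y)|\ge y$, $|z'(y)|\le C$ and $|a|\le Cn$, we obtain
$$
|\widehat k_n(\omega)|\le C\int_n^\infty\mu(y)e^{-y|\omega|}\exp\Big(-\gamma\big(\tfrac{y}{Cn}-1\big)_+^\beta\Big)\frac{dy}y .
$$
The integral of the last exponential against $dy/y$ is finite and independent of $n$. Lemma 1 gives (i).

(ii) Write $f=f_{x_S}$. The function $|f|$ is even, and (11) gives
$$
\frac{i}{P(u+iy)}=\int_0^\infty f(-\omega)e^{-y\omega}e^{iu\omega}d\omega. \tag{16}
$$
Let $\|\Phi\|_A=(2\pi)^{-1}\|\widehat\Phi\|_{L_1}$. This norm is invariant under translations, dilations and modulations, and $\|\Phi\|_A\le C(\|\Phi\|_{L_2}+\|\Phi'\|_{L_2})$. By (16), $W_{x_S}(y)=\|1/P(\cdot+iy)\|_A$.

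Put $\tau=y^{1-\rho/2}$ and
$$
\Phi_y(v)=\exp\big(-\ell(z(y)+\tau v)+\ell(z(y))+\ell'(z(y))\tau v\big).
$$
Since $\ell'(z(y))$ is purely imaginary, $\mu(y)W_{x_S}(y)=\|\Phi_y\|_A$. We have $\tau=o(y)$ and $\tau^2\ell''(z(y)+\tau v)\to L''(\zeta)$ locally uniformly in $v$. Hence $\Phi_y$ and $\Phi_y'$ converge pointwise to $\Phi(v)=\exp(-L''(\zeta)v^2/2)$ and $\Phi'$.

We now find a common majorant, taking $\eta$ small in (15).

- For $|\tau v|\le\eta y$, we have $|\Phi_y|\le e^{-\gamma v^2}$ by (15). Also $|\Phi_y'|\le C|v||\Phi_y|$, because $|\ell''|\le Cy^{\rho-2}$ in this range.
- For $|\tau v|\ge\eta y$, we have $|\Phi_y|\le e^{-\gamma|\tau v|^\rho}$ by (15). On $\operatorname{Im}z=y$ we have $|\ell''(z)|\le\sum_{j\in\mathbb Z}|z-j|^{-2}\le C/y$. Since $\tau\le y$, this gives $|\Phi_y'|\le C|\tau v||\Phi_y|$.

As $\tau\ge1$, it follows that $|\Phi_y|+|\Phi_y'|\le Ce^{-\gamma|v|^\rho}$. Dominated convergence gives $\|\Phi_y-\Phi\|_A\to0$. The Fourier transform of a Gaussian yields
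$$
\|\Phi\|_A=(\cos\arg L''(\zeta))^{-1/2}=(\cos\psi)^{-1/2}.
$$
This proves (ii). $\square$

Fourier inversion in (16), together with the same majorant, also gives
$$
|f_{x_S}(\omega)|\le Cy^{1-\rho/2}e^{y|\omega|}/\mu(y)\qquad\text{for all }\omega\text{ and all large }y. \tag{17}
$$

*Proof of Corollary 1.* The upper bound follows from (3). For regular $S=-S$, we have $\psi=0$, and uniqueness of the minimiser gives $z(y)=iy$ for large $y$. Hence $d_S(x_S)=1$ in both cases, by Theorems 2 and 3. Every kernel in $\mathcal H_S$ has error at least $a$ on the signal $ax_S$. $\square$

*Proof of Theorem 4.* Write $c=\kappa b^{q+1}$ with $b>0$. Differentiation shows that
$$
\sup_{y>0}(by^\rho-y|\omega|)=c|\omega|^{-q}, \tag{18}
$$
and that the maximiser tends to infinity as $\omega\to0$. For $|\omega|\le\pi$ we have $\sum_je^{-y|\omega+2\pi j|}\le2e^{-y|\omega|}/(1-e^{-2\pi y})$. Together with (18), this gives
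$$
W_x(y)\le(1+1/y)\,e^{-by^\rho}\|x\|_{q,c}. \tag{19}
$$

*Balanced sets.* Here $c_*=\kappa b_*^{q+1}$. If $c>c_*$, then (19), Lemma 3 and Theorem 3(i) give (i).

If $c<c_*$, choose $b'\in(b,b_*)$. By (17) and Lemma 3, $|f_{x_S}(\omega)|\le C\exp(y|\omega|-b'y^\rho)$ for large $y$. Optimising in $y$ by (18) shows that $x_S\in\mathcal V_{q,c}$. This gives (ii).

*Unbalanced sets with $q=1$.* In this case $|\psi|=\pi/2$, one of $D_\pm$ is zero, and $c_*=0$. Add to the sparse side of $S$ a set with counting function $\varepsilon\sqrt r+O(1)$. The enlarged set is regular and balanced, and its critical constant is $\pi^2\varepsilon\max(D_+,D_-)/2$. Its kernels belong to $\mathcal H_S$. Since $\varepsilon>0$ is arbitrary, (i) follows. Statement (ii) is empty.

*Unbalanced sets with $q>1$, and prediction.* By time reversal we may assume $D=D_+$. We first compare the two lines of (4). If $D>0$ is fixed and $D_-$ increases from $D$ to infinity, then $q\psi$ increases from $0$ to $\pi q^2/2$. So $q\psi=\pi/2$ at a unique value $D_-=D_0$. The identity $\operatorname{Im}(\Lambda e^{-i\pi\rho/2})=-\pi D$ becomes, at this value,
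$$
\pi D=|\Lambda|\sin\big(\pi\rho/2-(1-\rho)\psi\big)=|\Lambda|\cos\psi .
$$
Thus the two lines of (4) agree at $D_-=D_0$, and the second line applies throughout the present case.

To prove (ii), we may assume $D>0$. For every $D'\in(D,D_0)$, the set $S$ contains a regular subset $S'\ni0$ with parameters $(D,D')$. If $S$ is regular, keep the positive part and select a subset of the negative part with counting function $\lfloor(D'/D_-)N_-(r)\rfloor$. In the prediction case, select the points $-\lceil(j/D')^{1/\rho}\rceil$, $j\ge1$. The set $S'$ is balanced, and its critical constant tends to $c_*$ as $D'\uparrow D_0$. Hence, for $c<c_*$ and a suitable $D'$, the signal $x_{S'}$ belongs to $\mathcal V_{q,c}$. It is invisible for $S$.

To prove (i), let $\theta=\pi/(2\rho)\in(\pi/2,\pi)$. Since $\sin\theta=\cos(\pi/2q)$, the inequality $c>c_*$ means that
$$
b\sin^\rho\theta>\pi D. \tag{20}
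$$
The function (9) vanishes on $S\setminus\{0\}$ and equals one at zero. As $B>B_0$, it decays like $e^{-\gamma|w|^\rho}$ in a small sector around the positive $w$-axis. Its derivative is bounded near $w=0$. So Lemma 1 applies.

In the rest of the sector $0\le\arg w\le\theta$, the function grows at most like $e^{C|w|^\rho}$, while $e^{i\omega z}$ decays exponentially for $\omega>0$. We can therefore rotate the contour to the ray $z=-1+re^{i\theta}$, $r>0$. On this ray,
$$
\operatorname{Re}w^\rho=0,\qquad n\operatorname{Re}w^{\rho_n}=nr^{\rho_n}\sin\frac{\pi}{2n^2}\le\frac{\pi(1+r^\rho)}{2n}.
$$
Apply (13) to the nonnegative part of $S$. Since $\cos\rho(\pi-\theta)=\sin\pi\rho$, it gives $\log|\Pi(z)|=(\pi D+o(1))r^\rho$ on the ray. Hence, for every $\varepsilon>0$ and all large $n$,
$$
|k_n(z)|\le C_\varepsilon\,e^{-n}\,r\,e^{(\pi D+\varepsilon)r^\rho}.
$$
By Lemma 1, (19) and (20), for small $\varepsilon$,
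$$
\|x-h_n\circ x\|_{\ell_\infty}\le\frac1\pi\int_0^\infty|k_n(-1+re^{i\theta})|\,W_x(r\sin\theta)\,dr\le Ce^{-n}\|x\|_{q,c}.
$$
This completes the proof. $\square$

## V. On robustness with respect to noise contamination

All the kernels above are summable. A bounded perturbation $\xi$ of the observations therefore adds at most $\|h_n\|_{\ell_1}\|\xi\|_{\ell_\infty}$ to the error. This covers truncation of the input as well. For finite sets, with noise measured as in [1], the kernels (7) have the optimal rate.

**Proposition 1.** *Let $0\in S$, $|S|=m+1<\infty$, and $\alpha>m$. Suppose that $|f_x(\omega)|\le|\omega|^\alpha$ on $[-\pi,\pi]$, that $\xi\in\ell_2$ satisfies $\|f_\xi\|_{L_1(-\pi,\pi)}\le\sigma$, and that $x+\xi$ is observed outside $-S$. As $\sigma\to0$, the minimax error of estimating $x(0)$, over all estimators, has exact order $\sigma^{(\alpha-m)/(\alpha+1)}$.*

*Proof.* Put $\delta=\sigma^{1/(\alpha+1)}$. Applying (10) to $x+\xi$ bounds the error by
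$$
C\delta^{-m-1}(\delta^{\alpha+1}+\sigma)+\sigma\le C\delta^{\alpha-m}.
$$
For the lower bound, let $\lambda=\gamma\delta^{\alpha-m}$, and define on $[-\pi,\pi]$
$$
f_x=\lambda f_{x_S}\mathbb I_{\{|\omega|>\delta\}},\qquad f_\xi=\lambda f_{x_S}\mathbb I_{\{|\omega|\le\delta\}}.
$$
By Theorem 2(ii), both pairs $\pm(x,\xi)$ are admissible if $\gamma$ is small. Both give zero observations, whereas $x(0)=\lambda(1+O(\delta^{m+1}))$. $\square$

## VI. Examples

**Example 1 (a finite set).** For the set $\mathcal T=\{1,3,4\}$ considered in [1], one common kernel requires degeneracy $o(|\omega|^6)$ on average. Three separate kernels require only $o(|\omega|^2)$ on average. Neither "$o$" can be replaced by "$O$".

**Example 2 (squares).** Let $S=\{\pm j^2:j\ge0\}$. Then
$$
P(z)=\pi^{-2}\sin(\pi\sqrt z)\sinh(\pi\sqrt z),\qquad |P(iy)|\sim e^{\pi\sqrt{2y}}/(4\pi^2).
$$
Since $\int_0^\infty\omega^{-3/2}e^{-c/\omega-y\omega}d\omega=\sqrt{\pi/c}\,e^{-2\sqrt{cy}}$, Theorem 1 recovers all $x\in\ell_2$ with
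$$
f_x(\omega)=o\big(|\omega|^{-3/2}e^{-\pi^2/(2|\omega|)}\big),\qquad\omega\to0 .
$$
By (17) with $y=\pi^2/(2\omega^2)$, the invisible signal $x_S$ satisfies the same bound with "$O$".

**Example 3 (one kernel for infinitely many values).** Let $\mathcal T=\{j^d:j\in\mathbb Z\}$ with $d\ge3$. The symmetric set $S=\mathcal T-\mathcal T$ consists of the values of the form $a^d-b^d$. Stewart and Xiao [13, Theorem 1.1] proved that an integral binary form $F$ of degree $d\ge3$ with nonzero discriminant represents $C_Fr^{2/d}+O(r^{2/d-\varepsilon})$ integers in $[-r,r]$, for some $C_F,\varepsilon>0$. So $S$ is regular, with $\rho=2/d$ and $q=2/(d-2)$. Theorems 1, 3, 4 and Corollary 1 apply in the original single-kernel setting of [1].

**Example 4 (saturation).** Let $\rho=2/3$ and $D_+=1$, so that $q=2$. For $D_-\ge(1+\sqrt3)/2$, formula (4) gives $c_*=8\pi^3/27$. From that point on, the critical constant does not increase, even if all observations on the denser side are removed.
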